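# A Short Proof of Bayes' Theorem for Choquet Capacities

Claude

*Autonomous unpublished manuscript*

For a bounded likelihood, Wasserman and Kadane bounded the upper posterior probability of an event by a ratio of upper and lower expectations, and bounded that ratio by a ratio of Choquet integrals. For a weakly compact class of priors on a Polish space that is closed with respect to majorization, they showed that each inequality is always an equality exactly when the upper prior probability is 2-alternating. We give a short, self-contained proof of the whole theorem. It retains closure with respect to majorization, but it needs no compactness assumption and is valid on any measurable space.

*AMS 2020 subject classifications.* Primary 62F15; secondary 62F35, 28A12.

*Key words and phrases.* Upper probability, Choquet integral, submodular set function, robust Bayesian inference.

## 1. Introduction

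A robust Bayesian analysis replaces a single prior by a class of priors and asks how large the posterior probability of an event can be. Wasserman and Kadane (1990) gave a bound in terms of the upper prior probability alone and characterized when it is sharp. Sharpness had been established earlier by Walley (1981) for 2-alternating upper probabilities on finite spaces, and by Wasserman (1990) for belief functions. Denneberg (1994) surveys related updating rules.

The proof of Wasserman and Kadane rests on five lemmas quoted from Huber and Strassen (1973), Bednarski (1982) and Buja (1984). Sufficiency of the 2-alternating condition uses the topological theory of capacities. Necessity uses two separate arguments on finite spaces and a reduction to that case. Caprio, Sale, Hüllermeier and Lee (2023), who extend the sufficiency part to classes of likelihoods, also invoke two of these lemmas. The aim of this paper is to prove the full theorem without any of them, and without any other result about capacities.

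There are two ideas. For sufficiency, we cap the upper probability by the sum of finitely many of the priors. The capped function is still 2-alternating, and every finitely additive probability below it is countably additive. This removes the need for a topology on the parameter space. For necessity, we turn any violation of the 2-alternating inequality into one two-valued likelihood that makes both bounds strict. The only facts we take for granted are elementary measure theory and Tychonoff's theorem.

The theorem and its proof occupy Section 2. Two examples follow in Section 3, and Section 4 compares the argument with earlier work and gives the sources of its ingredients.

## 2. Main result

Let $(\Theta,\mathscr B)$ be any measurable space, and write $\mathscr X$ for the bounded, nonnegative, measurable functions on it. All subsets of $\Theta$ below belong to $\mathscr B$. Fix a nonempty class $\mathscr P$ of countably additive probability measures, and put

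$$\overline P(A)=\sup_{P\in\mathscr P}P(A),\qquad \underline P(A)=\inf_{P\in\mathscr P}P(A)=1-\overline P(A^c).$$

The class is *closed with respect to majorization*, or *m-closed*, if it contains every probability measure $P$ with $P\le\overline P$ on $\mathscr B$. A real set function $v$ is *2-alternating* if

$$v(A\cup B)+v(A\cap B)\le v(A)+v(B)\qquad\text{for all }A,B.$$

For $X\in\mathscr X$, write $P(X)=\int X\,dP$, and let $\overline E(X)$ and $\underline E(X)$ be the supremum and infimum of $P(X)$ over $\mathscr P$. The upper and lower Choquet integrals are

$$\overline C(X)=\int_0^\infty\overline P(X>t)\,dt,\qquad \underline C(X)=\int_0^\infty\underline P(X>t)\,dt.$$

Directly from the definition, both are monotone and positively homogeneous, and both increase by $\varepsilon$ when a constant $\varepsilon>0$ is added to $X$. Since $P(X)=\int_0^\infty P(X>t)\,dt$,

$$\underline C(X)\le\underline E(X)\le P(X)\le\overline E(X)\le\overline C(X),\qquad P\in\mathscr P. \tag{1}$$

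Let $L\in\mathscr X$ be the likelihood of an observation $y$, and set $L_A=LI_A$, where $I_A$ is the indicator of $A$. A prior $P$ with $P(L)>0$ has posterior

$$P_y(A)=\frac{P(L_A)}{P(L_A)+P(L_{A^c})},$$

and $\overline P_y(A)$ denotes the supremum of $P_y(A)$ over all such $P\in\mathscr P$.

**THEOREM.** *For any nonempty class $\mathscr P$, any $A\in\mathscr B$ and any $L\in\mathscr X$,*

$$\overline P_y(A)\le\frac{\overline E(L_A)}{\overline E(L_A)+\underline E(L_{A^c})}\le\frac{\overline C(L_A)}{\overline C(L_A)+\underline C(L_{A^c})}, \tag{2}$$

*provided the denominators are positive. When $\mathscr P$ is m-closed, these conditions are equivalent:*

(i) *$\overline P$ is 2-alternating.*

(ii) *Equality holds on the left of (2) for all such $A$ and $L$.*

(iii) *Equality holds on the right of (2) for all such $A$ and $L$.*

Wasserman and Kadane assume in addition that $\Theta$ is Polish and, for the equivalence, that $\mathscr P$ *generates a Choquet capacity*, meaning that $\overline P(F_n)\downarrow\overline P(F)$ whenever closed sets $F_n$ decrease to $F$. Their theorem is therefore a special case.

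The proof needs one lemma, which merges several priors into one.

**LEMMA.** *Suppose that $\mathscr P$ is m-closed and $\overline P$ is 2-alternating. Given sets $S_1\subset\cdots\subset S_n$ and priors $Q_1,\dots,Q_n\in\mathscr P$, there is a single $P\in\mathscr P$ with $P(S_i)\ge Q_i(S_i)$ for every $i$.*

PROOF. Put $\mu=Q_1+\cdots+Q_n$ and $w=\overline P-\mu$, and define

$$u(A)=\inf_{B\subset A}\{\overline P(B)+\mu(A\setminus B)\}=\mu(A)+\inf_{B\subset A}w(B). \tag{3}$$

The choices $B=A$ and $B=\varnothing$, together with the bound $Q_i(A)\le\overline P(B)+\mu(A\setminus B)$, give

$$Q_i\le u\le\min(\overline P,\mu),\qquad i=1,\dots,n. \tag{4}$$

In particular, $u(\varnothing)=0$ and $u(\Theta)=1$. Since $\mu$ is additive, $w$ is 2-alternating. Thus, for $B\subset A$ and $B'\subset A'$,

$$\begin{aligned}
u(A\cup A')+u(A\cap A')&\le\mu(A)+\mu(A')+w(B\cup B')+w(B\cap B')\\
&\le\mu(A)+w(B)+\mu(A')+w(B').
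\end{aligned}$$

Taking infima over $B$ and $B'$ shows that $u$ is 2-alternating.

Let $\mathscr F\subset\mathscr B$ be a finite field containing the $S_i$. List its atoms $G_1,\dots,G_r$ so that each $S_i$ is one of the sets $T_j=G_1\cup\cdots\cup G_j$, where $T_0=\varnothing$. Define an additive function $p$ on $\mathscr F$ by $p(G_j)=u(T_j)-u(T_{j-1})$. Then $p$ agrees with $u$ at $S_1,\dots,S_n$ and $\Theta$. For $A\in\mathscr F$,

$$p(A\cap G_j)\le u(A\cap T_j)-u(A\cap T_{j-1}).$$

Indeed, both sides vanish if $A$ misses $G_j$, and otherwise this is the 2-alternating inequality for $A\cap T_j$ and $T_{j-1}$. Summing over $j$ gives $p(A)\le u(A)\le1$ for all $A\in\mathscr F$, and hence also $p(A)=1-p(A^c)\ge0$.

Now consider the functions in $[0,1]^{\mathscr B}$ that agree with $u$ at $S_1,\dots,S_n,\Theta$ and whose restrictions to $\mathscr F$ are additive and at most $u$. They form a closed set, which we have just shown to be nonempty, and which shrinks as $\mathscr F$ grows. Any finitely many finite fields lie in a common one, so by Tychonoff's theorem these closed sets share a point $P$.

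This $P$ is a finitely additive probability on $\mathscr B$ with $P\le u$. If $A_m\downarrow\varnothing$, then (4) gives $P(A_m)\le\mu(A_m)\to0$, so $P$ is countably additive. Also $P\le\overline P$, so $P\in\mathscr P$. Finally, $P(S_i)=u(S_i)\ge Q_i(S_i)$. □

PROOF OF THEOREM. The ratio $a/(a+b)$ of nonnegative numbers does not decrease when $a$ is raised and $b$ is lowered. Hence (2) follows from (1).

*Condition (i) implies (ii) and (iii).* Fix $A$ and $L$, and rescale so that $L\le1$. For $\varepsilon>0$, the function $K=\varepsilon\lfloor L/\varepsilon\rfloor$ takes finitely many values and satisfies $K\le L\le K+\varepsilon$. As $t$ ranges over $[0,1]$, the sets $\{K_A>t\}$ are nested subsets of $A$, and the sets $\{K_{A^c}\le t\}$ are nested supersets of $A$. Together they form a finite chain.

For each set $S$ in this chain, choose a prior that gives it probability at least $\overline P(S)-\varepsilon$. The lemma merges these priors into one $P_\varepsilon\in\mathscr P$ such that, for all $t\in[0,1]$,

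$$P_\varepsilon(K_A>t)\ge\overline P(K_A>t)-\varepsilon,\qquad P_\varepsilon(K_{A^c}>t)\le\underline P(K_{A^c}>t)+\varepsilon.$$

Integrating over $[0,1]$ and using $K\le L\le K+\varepsilon$, we obtain

$$P_\varepsilon(L_A)\ge\overline C(L_A)-2\varepsilon,\qquad P_\varepsilon(L_{A^c})\le\underline C(L_{A^c})+2\varepsilon. \tag{5}$$

By (1) and (5), $P_\varepsilon(L_A)\to\overline C(L_A)$ and $P_\varepsilon(L_{A^c})\to\underline C(L_{A^c})$ as $\varepsilon\to0$. The posterior probability of $A$ under $P_\varepsilon$ therefore tends to the last term of (2), and all three terms are equal.

*If (i) fails, then (ii) and (iii) both fail.* Choose $U$ and $V$ with

$$\delta=\overline P(U\cup V)+\overline P(U\cap V)-\overline P(U)-\overline P(V)>0,$$

and set

$$A=U\cap V,\qquad D=(U\cup V)^c,\qquad k=1+1/\delta,\qquad L=1+kI_D.$$

For $P\in\mathscr P$, let $\alpha(P)=\overline P(A)-P(A)$ and $\beta(P)=P(D)-\underline P(D)$. Both lie in $[0,1]$, and $\inf_P\beta(P)=0$. Since $P(U\cup V)+P(U\cap V)\le\overline P(U)+\overline P(V)$,

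$$\alpha(P)+\beta(P)\ge\delta,\qquad P\in\mathscr P. \tag{6}$$

We have $L_A=I_A$, so both numerators in (2) equal $a=\overline P(A)$. Letting $\beta(P)\to0$ in (6) shows that $a\ge\delta>0$.

Write $c=\underline C(L_{A^c})$ and $e=\underline E(L_{A^c})$. Since $L_{A^c}=I_{A^c}+kI_D$ and $D\subset A^c$, we have $c=\underline P(A^c)+k\underline P(D)$, and so

$$P(L_{A^c})=c+\alpha(P)+k\beta(P). \tag{7}$$

It follows that

$$c+\delta\le e\le c+1, \tag{8}$$

where the lower bound comes from (6) and the upper bound from letting $\beta(P)\to0$. Thus $a/(a+e)<a/(a+c)$, and (iii) fails.

If (ii) held, there would be priors $P_n\in\mathscr P$ whose posterior odds $P_n(A)/P_n(L_{A^c})$ tend to $a/e$. Because $P_n(A)\le a$, $P_n(L_{A^c})\ge e$ and $a,e>0$, this forces $P_n(A)\to a$ and $P_n(L_{A^c})\to e$. Then $\alpha(P_n)\to0$, so (6) and (7) give $e\ge c+k\delta>c+1$. This contradicts (8). □

Three further facts can be read from the proof. First, the necessity argument does not use m-closure. For any nonempty class whose upper probability is not 2-alternating, one event and one strictly positive likelihood make both inequalities in (2) strict. After division by $1+k$, that likelihood is the likelihood of a success in a single Bernoulli trial.

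Second, when $\mathscr P$ is m-closed and (i) holds, (5) is valid for all $A$ and $L$, whether or not the denominators are positive. Taking $A=\Theta$ and $A=\varnothing$ gives $\overline E=\overline C$ and $\underline E=\underline C$ on $\mathscr X$.

Third, the two denominators in (2) then coincide, while in the necessity argument both are positive. So the equivalence is unchanged if (ii) is required whenever the first denominator alone is positive.

## 3. Examples

**EXAMPLE 1. The test likelihood on four points.** Let $\Theta=\{1,2,3,4\}$, and let $\mathscr P$ consist of the vectors

$$\left(\frac s2,\ \frac s2,\ \frac{1-s}2,\ \frac{1-s}2\right),\qquad 0\le s\le1.$$

This is the class in Example 2 of Wasserman and Kadane (1990). The sets $U=\{1,3\}$ and $V=\{1,4\}$ give $\delta=\frac12$, so the proof selects $A=\{1\}$ and $L=(1,4,1,1)$. Here $P(L_A)=s/2$, $P(L_{A^c})=1+s$ and $\underline C(L_{A^c})=\frac12$. The three terms of (2) are $\frac15<\frac13<\frac12$.

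**EXAMPLE 2. Contamination without compactness.** On any measurable space, fix a probability measure $P_0$ and a number $0<\eta<1$. Let $\mathscr P$ consist of all mixtures $(1-\eta)P_0+\eta R$, where $R$ is an arbitrary probability measure. Then $\overline P(A)=(1-\eta)P_0(A)+\eta$ for $A\ne\varnothing$, and $\overline P$ is 2-alternating. If a probability measure $Q$ satisfies $Q\le\overline P$, taking complements gives $Q\ge(1-\eta)P_0$. Hence the class is m-closed.

On the real line this class does not generate a Choquet capacity, since the closed sets $[n,\infty)$ decrease to $\varnothing$ and have upper probability at least $\eta$. The theorem of Section 2 still applies. For $A\ne\varnothing$ and $L\in\mathscr X$ with $P_0(L)>0$, it yields the formula of Huber (1973),

$$\overline P_y(A)=\frac{(1-\eta)P_0(L_A)+\eta\sup_AL}{(1-\eta)P_0(L)+\eta\sup_AL}.$$

Wasserman and Kadane derive this formula for compact $\Theta$ and refer to Buja (1986) for the removal of compactness.

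## 4. Discussion

The original sufficiency argument approximates a measurable function by an upper semicontinuous one, using results of Buja (1984). It then takes from Huber and Strassen (1973) a prior that is extremal on all level sets of the approximation. The observation that $L_A$ and $L_{A^c}$ can be handled by a single chain of sets is due to Wasserman and Kadane, and we have kept it. The simplification is that a nearly extremal prior on a finite chain is enough. Finitely many members of $\mathscr P$ already witness the required values, and their sum supplies the countable additivity that previously came from the topology.

Testing the bounds on likelihoods built from nested sets is also an idea of Wasserman and Kadane, whose proof that (ii) implies (i) uses likelihoods with values 0 and 1. The choice $L=1+kI_D$ treats (ii) and (iii) together, directly on $\Theta$. It makes unnecessary both lemmas of Bednarski (1982), the Hahn–Banach extension and the subadditivity criterion for the Choquet integral.

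The ingredients of our lemma are classical. Formula (3) is the convolution of a submodular function with an additive one, familiar from the polymatroid theory of Edmonds (1970); Lovász (2023) studies this operation on set algebras. The function $p$ is the greedy vector of Edmonds (1970) and Shapley (1971). Its finitely additive analogue on infinite spaces goes back to Choquet (1953), and the passage from finite fields by compactness is standard.

Countably additive minorants of 2-alternating functions have also been studied under other hypotheses. Schmeidler (1972) and Hattori (2025) obtain them from continuity along monotone sequences of arbitrary measurable sets. A Choquet capacity need not have this property, as Example 2 on $[0,1]$ shows with the sets $(0,1/n)$. Artzner, Coculescu and Delbaen (2026), whose framework includes a reference probability measure, recall that continuity from below makes the countably additive minorants dense among the finitely additive ones. See also Lovász (2023, Section 7.1). We claim no priority for the identity $\overline E=\overline C$ itself. The contribution here is the proof of the theorem by capping $\overline P$ with a sum of its own nearly optimal priors, together with the single test likelihood for the converse.
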